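# AN INVERSE ACKERMANN THRESHOLD FOR JAMMING IN THE CONTROL OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Varaiya's algorithm for minimizing the average cost of a finite Markov chain recomputes its strategy continuously. We ask for how long a time $T_n$ the $n$th strategy may be held instead. In damped discrete form, this asks how many evaluation sweeps modified policy iteration may perform. We assume compact control sets, a single ergodic class under each stationary strategy, and $\inf T_n>0$. The algorithm always converges if $T_n=O(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function. It can jam at a nonoptimal cost if $T_n$ is of order $n\log^*n$, or of order $n\alpha_d(n)$ for any fixed level $\alpha_d$ of the inverse Ackermann hierarchy. When $T_n/n$ is nondecreasing, we obtain a necessary and sufficient condition for convergence on all such chains.

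## 1. Introduction

Consider a controlled Markov chain with finitely many states, compact control sets and the long run average cost criterion. Varaiya [1] assumes that each stationary strategy has one ergodic class, which may change with the strategy. He shows that, up to additive constants, every solution of

$$\dot c=h(c)=\min_u\,[(P(u)-I)c+k(u)] \tag{1.1}$$

approaches an optimal dual variable. He takes a vector field continuous in $c$ in order to prevent jamming, that is, stalling short of the optimum.

The minimization in (1.1) may be expensive. A natural improvement is to perform it only occasionally, and to hold the $n$th minimizer for a time $T_n$. Longer holds evaluate each strategy more accurately, so one might expect them to be harmless. We determine how far this improvement can be taken. Throughout, the $T_n$ are bounded away from zero.

There are three main results. They involve the functions $\alpha_d$ defined in Section 2, of which $\alpha_2(n)$ has order $\log n$ and $\alpha_3(n)$ has order $\log^*n$. First, jamming on a chain with $s$ states requires $\max_{1\le m\le n}T_m/m>\alpha_{s+2}(n)$ for all large $n$. Second, for each $d\ge1$ there is a chain with $3d+4$ states and countable compact control sets which jams, from an open set of initial vectors, whenever $\liminf T_n/(n\alpha_d(n))>0$. Third, a schedule with $T_n/n$ nondecreasing converges on all chains, from all initial vectors, exactly when this lower limit is zero for every $d$.

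The threshold comes from Varaiya's allowing the ergodic class to vary. If one state belongs to every ergodic class, no upper restriction on $T_n$ is needed.

Section 3 states the results, Section 4 gives two bounds behind the first, and Section 5 constructs the example. The remaining proofs are in the Appendix.

## 2. Problem Formulation

There are $s$ states. At state $i$ the control lies in a compact metric space $U(i)$, and the transition probabilities and cost are continuous in it. A strategy is a point $u\in U=\prod_iU(i)$. It has transition matrix $P(u)$ and cost vector $k(u)$. Put $Q(u)=P(u)-I$. Every chain in this paper satisfies the assumption of [1].

**Ergodicity Assumption** Each $P(u)$, $u\in U$, has exactly one ergodic class.

Let $\pi(u)$ be the invariant probability row vector, $J(u)=\pi(u)k(u)$, and $J^*=\min J$. Both $\pi$ and $J$ are continuous. Write $\mathbf 1=(1,\dots,1)'$ and $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$. Define

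$$H(c,u)=Q(u)c+k(u),\qquad h(c)=\min_uH(c,u),$$

where the minimum is taken row by row. Let $\bar h(c)$ and $\underline h(c)$ be the largest and smallest components of $h(c)$, and let $B=\bar h-\underline h$. Note that $\pi(u)H(c,u)=J(u)$ for every $c$.

We use two facts from [1, Theorems 3.2, 4.1]. There is an optimal dual variable $c^*$, meaning that $h(c^*)=J^*\mathbf 1$. If $u$ minimizes $H(c,\cdot)$, then

$$\underline h(c)\le J^*\le J(u)\le\bar h(c). \tag{2.1}$$

We treat continuous and discrete time together. Fix $a\in[0,1)$.

- If $a=0$, time ranges over $[0,\infty)$. Put $E_u(t)=e^{tQ(u)}$ and $\nu=1$.
- If $a>0$, all times are multiples of $a$. Then $\dot x(t)$ means $[x(t+a)-x(t)]/a$, and $\int_r^t$ means $a$ times the sum over the times in $[r,t)$. Put $E_u(t)=(I+aQ(u))^{t/a}$ and $\nu=-a^{-1}\ln(1-a)$.

In both cases $\nu\ge1$, the function $e^{-\nu t}$ solves $\dot x=-x$, and $\int_0^Te^{-\nu t}dt=1-e^{-\nu T}$.

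A *schedule* is a sequence of times $T_0,T_1,\dots$ with $T_*=\inf T_n>0$. Put $t_0=0$ and $t_{n+1}=t_n+T_n$. The algorithm starts at any $c_0$. At time $t_n$ it selects any minimizer $u_n$ of $H(c_n,\cdot)$, where $c_n=c(t_n)$, and then follows

$$\dot c=H(c,u_n),\qquad t_n\le t<t_{n+1}. \tag{2.2}$$

We omit the multiple of $\mathbf 1$ subtracted in [1], since it affects neither $h$ nor the strategies. For $a>0$, (2.2) is modified policy iteration with $T_n/a$ damped sweeps at stage $n$.

Finally, define the fast growing functions by $F_0(x)=x+1$ and $F_{d+1}(x)=F_d^{\,x+1}(x)$, where the superscript denotes iteration. Their inverses, and the inverse Ackermann function, are

$$\alpha_d(n)=\min\{j\ge1\mid F_d(j)\ge n\},\qquad \alpha(n)=\min\{j\ge1\mid F_j(j)\ge n\}.$$

All of these tend to infinity. For $d,j\ge1$ we have $F_d(j)\ge2j$, and hence $F_{d+1}(j)\ge F_d(2^j)$. Also $\alpha\le\max\{d+1,\alpha_{d+1}\}$. Therefore

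$$\alpha_{d+1}=o(\alpha_d),\qquad \alpha=o(\alpha_d),\qquad d\ge1. \tag{2.3}$$

## 3. Convergence Conditions

Minimizing at every sweep gives a damped form of White's method [2]. Discrete versions of (1.1) were studied by Popyack, Brown and White [3], and rates for damped value iteration are given in [4,5]. For discounted costs, suitably initialized modified policy iteration converges for any sequence of evaluation depths [6, Section 6.5].

For average costs, the closest earlier result is that of van der Wal [7]. He proves convergence for a fixed number of sweeps, finite control sets and strong aperiodicity, in particular under the Ergodicity Assumption. The idea of working with the one bound that stays monotone comes from that work. A risk sensitive counterpart is in [8]. Exact policy iteration with compact control sets is examined by Hordijk and Puterman [9], Dekker [10] and Golubin [11]. The last two give counterexamples, and [11] proves convergence when some state is recurrent under every strategy. We know of no earlier determination of the admissible growth of $T_n$ for compact control sets.

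During a hold, $H(c(t),u_n)=E_{u_n}(t-t_n)h(c_n)$. Hence

$$h(c_{n+1})\le E_{u_n}(T_n)\,h(c_n). \tag{3.1}$$

So $M_n=\bar h(c_n)$ is nonincreasing, with a limit $\gamma\ge J^*$. We say that the algorithm *converges* if $\gamma=J^*$ and *jams* if $\gamma>J^*$. The first term is justified by the following lemma.

**Lemma 3.1** If $\gamma=J^*$, then $\operatorname{sp}(c_n-c^*)\to0$, $B(c_n)\to0$ and $J(u_n)\to J^*$.

*Proof* See the Appendix. □

**Theorem 3.1** If the algorithm jams on a chain with $s$ states, then for all large $n$

$$\max_{1\le m\le n}T_m/m>\alpha_{s+2}(n).$$

*Proof* See the Appendix. □

This is a statement about a single run, so it also covers holding times chosen adaptively. The next result shows that its very slow rate of growth cannot be avoided.

**Theorem 3.2** For every $d\ge1$ there is a chain with $3d+4$ states, countable compact control sets and $J^*=-1$ which has the following property. For every $a\in[0,1)$ and every schedule with

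$$\liminf_{n\to\infty}\frac{T_n}{n\,\alpha_d(n)}>0,$$

there is a nonempty open set of initial vectors for which each minimizer $u_n$ is unique and $J(u_n)\to0$. In particular, the algorithm jams.

*Proof* See Section 5. □

By (2.3), when $s=3d+4$ and $d\ge2$, the index $s+2$ in Theorem 3.1 cannot be replaced by $d-1$. Thus the best index grows linearly with $s$. We do not determine its exact value. Over all $s$, the two theorems match.

**Theorem 3.3** Suppose $T_n/n$ is nondecreasing for $n\ge1$. The algorithm converges for every chain, every $c_0$ and every choice of minimizers if and only if

$$\liminf_{n\to\infty}\frac{T_n}{n\,\alpha_d(n)}=0\qquad\text{for every }d\ge1. \tag{3.2}$$

*Proof* If some run jams, Theorem 3.1 shows that (3.2) fails for $d=s+2$. If (3.2) fails, Theorem 3.2 supplies a run that jams. □

Below the threshold, growing holds give superlinear convergence in the number of minimizations.

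**Corollary 3.1** If $T_n=O(n\alpha(n))$, the algorithm converges. If also $T_n\to\infty$, then $\operatorname{sp}(c_{n+1}-c^*)\le\epsilon_n\operatorname{sp}(c_n-c^*)$ with $\epsilon_n\to0$.

The threshold disappears under a stronger recurrence assumption.

**Theorem 3.4** Suppose some state belongs to the ergodic class of every strategy. Then $\sum_nB(c_n)<\infty$ for every schedule, so the algorithm converges.

These two statements are also proved in the Appendix.

## 4. Bounds

For a piecewise constant choice of strategies $u(t)$, let $\Phi(t,r)$ be the transition matrix of $\dot x=Q(u(t))x$. It is stochastic, and its diagonal entries are at least $e^{-\nu(t-r)}$.

**Lemma 4.1** There are $C_0\ge1$ and $\beta>0$, depending only on the chain and on $a$, such that

(i) $\operatorname{sp}(\Phi(t,r)x)\le C_0e^{-\beta(t-r)}\operatorname{sp}(x)$ for every $u(\cdot)$ and $x$;

(ii) $E_u(t)\ge(1-C_0e^{-\beta t})\,\mathbf 1\pi(u)$ entrywise, for every $u$.

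*Proof* See the Appendix. □

Now let $u(t)$ be generated by the algorithm. Since

$$c(t)=\Phi(t,0)c_0+\int_0^t\Phi(t,r+a)k(u(r))\,dr,$$

part (i) shows that $\operatorname{sp}(c(t))$ is bounded. Hence $y(t)=\dot c(t)=H(c(t),u(t))$ is bounded too. By (3.1),

$$y(t)\le\Phi(t,r)y(r),\qquad r\le t. \tag{4.1}$$

In particular, for $t_n\le r\le t$ and every $i$,

$$M_n-y_i(t)\ge e^{-\nu(t-r)}\,[M_n-y_i(r)]\ge0. \tag{4.2}$$

Put $\delta_n=M_n-\gamma$ and $\mu=1-e^{-\nu T_*}$. The first bound says that, in a run that jams, $\delta_n$ can be small only if the next few holds are long in total.

**Lemma 4.2** If the algorithm jams, there is an integer $K\ge1$ such that for all $n$

$$\delta_n-\delta_{n+K}\ge\exp[-2\nu(t_{n+K}-t_n)].$$

*Proof* Let $L=t_{n+K}-t_n$ and

$$z=\int_{t_n}^{t_{n+K}}[M_n\mathbf 1-y(t)]\,dt=LM_n\mathbf 1-c_{n+K}+c_n.$$

The span of $z$ is bounded independently of $n$ and $K$. By (2.1), some component of the nonnegative integrand is at least $\gamma-J^*$ at the start of each hold. So (4.2) gives $\sum_iz_i\ge K\mu(\gamma-J^*)$. We may therefore fix $K$ so that $z\ge\mathbf 1$ for every $n$. By (4.2) again, for each $i$,

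$$1\le z_i\le Le^{\nu L}\,[M_n-h_i(c_{n+K})].$$

Choose $i$ to maximize $h_i(c_{n+K})$, and use $L\le e^{\nu L}$. □

The second bound says that $\delta_n$ falls sharply during a long hold if $\pi(u_n)$ nearly dominates the invariant distribution of a sufficiently good strategy.

**Lemma 4.3** Each run has a constant $C_1\ge1$ with this property. Suppose $v\in U$, $0\le\rho\le1$, $\epsilon\ge0$, and $\pi_i(u_n)\ge(1-\rho)\pi_i(v)-\epsilon$ for all $i$. Then

$$\delta_{n+1}\le(C_0e^{-\beta T_n}+\rho)\,\delta_n+(J(v)-\gamma)^++C_1\epsilon.$$

*Proof* Put $\eta=C_0e^{-\beta T_n}$. We may assume $\eta\le1$. The vector $w=M_n\mathbf 1-h(c_n)$ is nonnegative, and the sum of its components has a bound $C_1\ge1$ independent of $n$. Since $h(c_n)\le H(c_n,v)$,

$$\pi(v)w\ge M_n-J(v)\ge\delta_n-(J(v)-\gamma)^+.$$

By (3.1) and Lemma 4.1(ii),

$$\delta_n-\delta_{n+1}\ge(1-\eta)\pi(u_n)w\ge(1-\eta)(1-\rho)\pi(v)w-C_1\epsilon.$$

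Combine the two inequalities. □

Thus a run can jam with moderate holding times only if many of its invariant distributions avoid nearly dominating later ones. On a logarithmic scale this is the situation of Dickson's lemma, which is where the functions $F_d$ enter.

## 5. An example

Fix $d\ge1$. The chain is built around a ring of three states, on which going backward costs $-1$ per step. At each stage the algorithm corrects the one ring state that goes forward, but turns the next one forward. It does so because the current cost $g_m$ is slightly positive. For this to survive inexact evaluation, $g_m$ must tend to zero as slowly as possible. We arrange this through small probabilities of visiting $d$ side states, which serve as the digits of a counter.

**The counter.** For every $N\ge1$ there are vectors $x_m\in\{0,\dots,m\}^d$, indexed by $N\le m<F_d(N)$, which decrease strictly in lexicographic order. This is the standard construction [12, Section 6]. In dimension zero there is one index. To pass from $d$ to $d+1$, use the $d$-dimensional sequence on each interval $[F_d^{\,q}(N),F_d^{\,q+1}(N))$, $0\le q\le N$, and prefix the digit $N-q$.

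Let $N_1=1$ and $N_{j+1}=F_d(N_j)$. Call $[N_j,N_{j+1})$ *phase* $j$, and let $j(m)$ be the phase containing $m$. Choose such vectors $x_m=(x_{m,1},\dots,x_{m,d})$ in each phase. If $j=j(m)\ge2$, then $\alpha_d(m)\ge N_{j-1}\ge2^{j-2}$. Hence

$$j(m)\le2+\log_2\alpha_d(m). \tag{5.1}$$

**The parameters.** Put $\Gamma=d+3$ and $g_0=1$. For $m\ge1$ and $1\le l\le d$ define

$$\rho_m=\frac{2^{-j(m)}}{4\Gamma},\qquad g_m=\rho_mg_{m-1},\qquad q_m=\tfrac12+2^{-j(m)-1},$$

$$\varepsilon_{m,l}=\rho_m^3\,\Gamma^{-x_{m,l}},\qquad \varepsilon_m=\sum_l\varepsilon_{m,l},\qquad z_{m,l}=\frac{g_m}{\varepsilon_{m,l}},\qquad \kappa_m=(1+q_m+\varepsilon_m)g_m.$$

Since $\rho_m\le\rho_{m-1}\le2\rho_m$ and $\rho_m\le1/(8\Gamma)$, we have for $m\ge3$

$$3g_{m-2}\le z_{m,l}\le8g_{m-3}\Gamma^m\le8(8\Gamma)^{3-m}\Gamma^m.$$

The right side tends to zero, as do $g_m$ and $\varepsilon_m$. Fix $m_0\ge3$ so that $g_{m-2}$, $\varepsilon_m$ and all $z_{m,l}$ are at most $1/100$ for $m\ge m_0$. For these $m$, define $r_{m,l}\in[0,z_{m,l}]$ by

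$$g_{m-2}^2+2g_{m-2}+r_{m,l}(1+g_{m-1})=z_{m,l}. \tag{5.2}$$

We also allow the index $m=\infty$, with the limiting values $q_\infty=1/2$ and $g_\infty=\kappa_\infty=\varepsilon_{\infty,l}=r_{\infty,l}=0$.

**The chain.** There are three ring states $i\in\mathbb Z/3$ and $3d$ side states $(i,l)$. One more state will be added at the end. At $i$ and at $(i,l)$, the index $m$ ranges over $\infty$ and the integers $m\ge m_0$ with $m\equiv i\pmod 3$.

| State | Control | Transition | Cost |
|---|---|---|---|
| $i$ | back | to $i-1$ | $-1$ |
| $i$ | forward $m$ | to $i+1$ with probability $q_m-\varepsilon_m$; to each $(i,l)$ with probability $\varepsilon_{m,l}$; otherwise stay | $q_m-\varepsilon_m+\kappa_m$ |
| $(i,l)$ | read | to $i+1$ | $1$ |
| $(i,l)$ | idle | to $i+2$ | $1/2$ |
| $(i,l)$ | load $m$ | to $i$ with probability $2g_{m-2}$; to $i+2$ with probability $r_{m,l}$; otherwise to a uniform ring state | $2g_{m-2}+g_{m-2}^2$ |

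With $\infty$ as limit point, the control sets are compact and the data are continuous. Under any strategy, each nonempty closed set contains at least two ring states. So the Ergodicity Assumption holds.

For a vector $c$, let $\bar c$ be its mean over the ring, and put

$$\xi_i=c_{i+1}-c_i+1,\qquad \zeta_{i,l}=c_{(i,l)}-c_{i+1}-1.$$

At ring state $i$ the values of $H$ are

$$\text{back: }-\xi_{i-1},\qquad \text{forward }m:\ q_m\xi_i+\sum_l\varepsilon_{m,l}\zeta_{i,l}+\kappa_m. \tag{5.3}$$

At side state $(i,l)$ the values of $H+c_{(i,l)}$ are

$$\begin{gathered}\text{read: }c_{i+1}+1,\qquad \text{idle: }c_{i+2}+\tfrac12,\\ \text{load }m:\ \bar c+g_{m-2}^2-2g_{m-2}(\bar c-c_i-1)+r_{m,l}(c_{i+2}-\bar c).\end{gathered} \tag{5.4}$$

Integers naming ring states are read modulo 3. The next table defines a strategy $v_m$ for $m\ge m_0$ and a vector $b^m$ for $m>m_0$. In it, $g=g_{m-1}$.

| | $i=m-1$ | $i=m$ | $i=m+1$ |
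|---|---|---|---|
| $v_m$ at $i$ | back | forward $m$ | back |
| $v_m$ at $(i,l)$ | idle | read | load $m+1$ |
| $b^m_i$ | $1+g$ | $0$ | $-1-g$ |
| $b^m_{(i,l)}$ | $1-g$ | $z_{m,l}-g$ | $\frac12-g$ |
| $\xi_i$ at $b^m$ | $-g$ | $-g$ | $3+2g$ |
| $\zeta_{i,l}$ at $b^m$ | $-g$ | $z_{m,l}$ | $-\frac32-2g$ |

Note that $\operatorname{sp}(b^m)\le3$.

**Lemma 5.1** Let $m>m_0$.

(i) $H(b^m,v_{m-1})=g_{m-1}\mathbf 1$, so that $J(v_{m-1})=g_{m-1}$.

(ii) If $\operatorname{sp}(c-b^m)<g_m^2$, then $v_m$ is the unique minimizer of $H(c,\cdot)$.

*Proof* (i) Under $v_{m-1}$, ring state $m-1$ has value $-(q_{m-1}+\varepsilon_{m-1})g+\kappa_{m-1}=g$. The other ring states go back and have value $g$. The side states of $m-1$, $m$ and $m+1$ use read, load $m$ and idle, respectively. Their values in (5.4) are $1$, $z_{m,l}$ and $1/2$, where the second uses (5.2). Each exceeds the corresponding entry of $b^m$ by $g$.

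(ii) Replacing $b^m$ by $c$ changes the difference between the values of two controls by at most $\operatorname{sp}(c-b^m)$. So it suffices to show that, at $b^m$, the control of $v_m$ wins in each state by at least $g_m^2$.

*Ring state $m-1$.* Back has value $-3-2g$. Every forward control has value at least $-1$.

*Ring state $m+1$.* Back has value $g$. Every forward control has value at least $1$.

*Ring state $m$.* Back has value $g$. Forward $n$ has value

$$\varphi_n=-q_ng+g_m\sum_l\frac{\varepsilon_{n,l}}{\varepsilon_{m,l}}+\kappa_n.$$

Put $\varphi=-q_mg+\Gamma g_m$. This is negative, because $\Gamma g_m=2^{-j(m)-2}g$. Since $\kappa_m\le2g_m$, we have $\varphi_m\le\varphi-g_m$. Every other forward control has value at least $\varphi$:

- If $n<m$, then $\kappa_n\ge(1+q_n)g$, so $\varphi_n\ge g$.
- If $n>m$ is in the same phase, then $q_n=q_m$ and $x_{n,l}<x_{m,l}$ for some $l$. For that $l$, $\varepsilon_{n,l}/\varepsilon_{m,l}\ge\Gamma$.
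- If $n$ is in a later phase or $n=\infty$, then $(q_m-q_n)g\ge2^{-j(m)-2}g=\Gamma g_m$.

*Side states $(m-1,l)$.* In (5.4), idle gives $-\frac12-g$ and read gives $1$. Every load gives at least $-1/50$.

*Side states $(m,l)$.* Read gives $-g$. Every other control gives a nonnegative value.

*Side states $(m+1,l)$.* Read and idle give at least $1/2$. Load $n$ gives $(g_{n-2}-g)^2-g^2$. This equals $-g^2$ for $n=m+1$, and is larger by at least $g^2/4$ for every other $n$.

Since $g_m\le g/2$, all these margins are at least $g_m^2$. □

Take $C_0,\beta$ from Lemma 4.1 for this chain, and put $\tau_m=\beta^{-1}\ln(8C_0/g_{m+1}^2)$. This sequence is increasing and is $O(m\,j(m))$. By (5.1),

$$\tau_m=o(m\,\alpha_d(m)). \tag{5.5}$$

**Lemma 5.2** Suppose $m>m_0$, $\operatorname{sp}(c_n-b^m)<g_m^2$ and $T_n\ge\tau_m$. Then $u_n=v_m$ and $\operatorname{sp}(c_{n+1}-b^{m+1})<g_{m+1}^2$. Moreover, $\operatorname{sp}(c(t))\le10$ during the hold.

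*Proof* By Lemma 5.1, $u_n=v_m$ and

$$c(t_n+t)-b^{m+1}=E_{v_m}(t)(c_n-b^{m+1})+tg_m\mathbf 1,\qquad 0\le t\le T_n.$$

The span of this vector is at most $7$ initially and never increases. At $t=T_n$ it is at most $7C_0e^{-\beta T_n}<g_{m+1}^2$. □

It remains to get past the early holds, which may be too short for Lemma 5.2.

*Proof of Theorem 3.2* Put $m_1=m_0+1$ and $b=b^{m_1}$. Call the states and controls above *old*, and write $\langle c\rangle$ for the mean of $c$ over the old states.

Add a state $*$ with a single control, of cost zero. It stays with probability $1/2$ and otherwise moves to a uniform old state. Give each old state $x$ a further control, *wait*. It moves to $*$ with probability $1/2$, otherwise stays, and costs $100+(b_x-\langle b\rangle)/2$.

A closed set containing $*$ is the whole space. Any other nonempty closed set still contains two ring states. So the Ergodicity Assumption persists. All costs are at least $-1$, and going back around the ring attains this value. Hence $J^*=-1$.

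Put $\theta=(c_*-\langle c\rangle)/2$. Then $H_*=-\theta$, and wait has value

$$\theta+100+\tfrac12\,[\langle c-b\rangle-(c_x-b_x)]. \tag{5.6}$$

If $c$ has span at most $10$ on the old states, every old control has value in $[-11,11]$.

By (5.5), choose $N\ge m_1$ such that $T_n\ge\max\{\tau_n,2\}$ for $n\ge N-1$. Start with $c_0=b$ on the old states. While they all wait, $c-b$ has equal components on them, and $\dot\theta=-(\theta+50)$. Choose $c_*(0)$ so that the solution is

$$\theta(t)=-50-25e^{\nu(t_N-t)}.$$

At each $t_n$ with $n<N$, (5.6) is at most $50-25e^2<-11$. So wait is selected at every old state. At time $t_N$ we therefore have

$$\operatorname{sp}(c_N-b)<g_{m_1}^2\ \text{ on the old states},\qquad \theta(t_N)>-76. \tag{5.7}$$

The first $N$ selections have positive margins. Hence they are unchanged, and (5.7) still holds, for all nearby initial vectors.

Suppose now that $\theta\ge-76$ and that the span on the old states is at most $10$. Then (5.6) is at least $24-13/2>11$, so wait is not selected. While old controls are in use and this span bound holds,

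$$\dot\theta\ge-(\theta+11)/2\ge-(\theta+76)/2,$$

so $\theta\ge-76$ is preserved. Also $T_n\ge\tau_n\ge\tau_{m_1+n-N}$ for $n\ge N$. Induction with Lemma 5.2 now shows that the unique minimizer at each stage $n\ge N$ is $v_{m_1+n-N}$. Its cost is $g_{m_1+n-N}$, which tends to zero. □

## Appendix: Proofs of the convergence results

*Proof of Lemma 4.1* Call a nonempty set $A$ of states *closable* if each of its states has a control that keeps the chain in $A$. Such a set contains the ergodic class of some strategy. Two disjoint sets cannot both be closable. By compactness, there is $p\in(0,1]$ such that each nonempty, nonclosable $A$ has a state $i_A$ from which every control leaves $A$ with probability at least $p$.

Fix a time $\sigma\ge1$ and put $\omega=pe^{-\nu\sigma}(1-e^{-\nu\sigma})$. Let $x\ge0$ solve $\dot x=Q(u(t))x$, with $x(r)\ge\epsilon$ outside a set $A$. Since $\dot x\ge-x$, we have $x\ge\epsilon e^{-\nu\sigma}$ outside $A$ throughout $[r,r+\sigma]$. If $A$ is nonempty and not closable, then also $\dot x_i\ge-x_i+p\epsilon e^{-\nu\sigma}$ for $i=i_A$. Therefore

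$$x(r+\sigma)\ge\omega\epsilon\ \text{ outside }A,\text{ and also at }i_A\text{ when }i_A\text{ is defined.} \tag{A1}$$

(i) Let $0\le x(r)\le\mathbf 1$. Apply (A1) to $x$ with the set $\{i\mid x_i(r)<1/2\}$, and to $\mathbf 1-x$ with the complementary set. Repeat, each time deleting the states $i_A$. While both sets are nonempty, at least one loses a state. After $s$ steps one is empty, so $\operatorname{sp}(x(r+s\sigma))\le1-\omega^s/2$. Iteration gives (i).

(ii) The eigenvalue $1$ of $P=P(u)$ is algebraically simple. Write the characteristic polynomial as $(z-1)f(z)$, with $f(1)\ne0$. By the Cayley–Hamilton theorem, the columns of $f(P)$ are multiples of $\mathbf 1$. Multiplying by $\pi(u)$ shows that $f(P)=f(1)\mathbf 1\pi(u)$. By compactness, the coefficients of $f/f(1)$ are bounded uniformly in $u$. Hence

$$\mathbf 1\pi(u)\le C\sum_{m=0}^{s-1}P^m.$$

Now $E_u(s\sigma)$ is a Poisson or binomial mixture of powers of $P$. Its weights do not depend on $u$ and are positive for $m<s$. So $E_u(s\sigma)=\epsilon\mathbf 1\pi(u)+R$, with $R\ge0$ and $\epsilon\in(0,1)$ independent of $u$. It follows that

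$$E_u(ns\sigma)=[1-(1-\epsilon)^n]\,\mathbf 1\pi(u)+R^n.$$

Since $\pi(u)E_u(t)=\pi(u)$, the lower bound extends to intermediate times. □

*Proof of Lemma 3.1* First, $B(c)=0$ implies that $c-c^*$ is a multiple of $\mathbf 1$. Indeed, $h(c)=J^*\mathbf 1$ by (2.1). If $u$ and $u^*$ are minimizers at $c$ and $c^*$, then

$$Q(u)(c-c^*)\le0\le Q(u^*)(c-c^*).$$

So the sets on which $c-c^*$ is smallest and largest are both closable, and they must meet.

Now suppose $\gamma=J^*$. Choose times $R_n\ge T_*$ with $R_n\to\infty$ and $R_n\delta_n\to0$, and put

$$w_n=\int_0^{\min\{R_n,T_n\}}[y(t_n+r)-J^*\mathbf 1]\,dr.$$

During the hold, $y(t_n+r)-J(u_n)\mathbf 1=O(e^{-\beta r})$ by Lemma 4.1(i). Therefore $\operatorname{sp}(c_{n+1}-c_n-w_n)\to0$.

Every component of $w_n$ is at most $R_n\delta_n$. By (4.2), some component is at most $R_n\delta_n-\mu B(c_n)$. Moreover, $x(t)=c(t)-c^*-tJ^*\mathbf 1$ satisfies $\dot x\ge Q(u(t))x$, so its least component is nondecreasing. Hence

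$$\min_i(c_n+w_n-c^*)_i\ge\min_i(c_n-c^*)_i.$$

Put $V_n=\sum_i[(c_n-c^*)_i-\min_j(c_n-c^*)_j]$. The preceding facts give

$$V_{n+1}\le V_n-\mu B(c_n)+o(1).$$

Fix $\epsilon>0$. The $c_n$ have bounded span, so by continuity and the first paragraph, $B(c_n)$ is bounded away from zero when $V_n\ge\epsilon$. For large $n$, then, $V_n$ falls by a fixed amount when $V_n\ge\epsilon$, and rises by at most $\epsilon$ otherwise. Thus $\limsup V_n\le2\epsilon$, and so $V_n\to0$. The other assertions follow from continuity of $B$ and (2.1). □

For Theorem 3.1 we need a quantitative form of Dickson's lemma. A sequence $x_0,x_1,\dots$ in $\mathbb N^s$ is *bad* if there are no $q<q'$ with $x_q\le x_{q'}$ componentwise.

**Lemma A1** (Figueira, Figueira, Schmitz and Schnoebelen [12]) Let $L_s(D)$ be the greatest length of a bad sequence in $\mathbb N^s$ with $\|x_q\|_\infty\le D(q+1)$ for all $q$. There is an integer $p=p(s)$ such that $L_s(D)\le F_{s+1}^{\,p}(D)$ for all integers $D\ge1$.

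This follows from Theorem 3.2 and Proposition 5.2 of [12] with the control function $(x+1)^2$, since $D(q+1)<(q+D+1)^2$. Those results bound the length by a function at level $s+1$ of the fast growing hierarchy. Every such function is bounded by a fixed iterate of $F_{s+1}$ [12, Section 5.2]. Primitive recursive bounds of this kind go back to McAloon [13].

*Proof of Theorem 3.1* Fix a run that jams, and take $K$ from Lemma 4.2. In each block of indices $rK\le n<(r+1)K$ choose a longest hold. Let $S_r$ be its length and $\hat u_r$ its strategy. Put $\Delta_r=\delta_{rK}$ and $\eta_r=C_0e^{-\beta S_r}$. By Lemma 4.2 and (2.1),

$$\Delta_r\ge e^{-2\nu KS_r},\qquad J(\hat u_r)-\gamma\le\Delta_r. \tag{A2}$$

Since $\delta_n$ is nonincreasing, Lemma 4.3 gives

$$\Delta_{r+1}\le(\eta_r+\rho)\Delta_r+(J(v)-\gamma)^++C_1\epsilon \tag{A3}$$

whenever $\pi_i(\hat u_r)\ge(1-\rho)\pi_i(v)-\epsilon$ for all $i$.

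*Step 1: $\Delta_{r+1}/\Delta_r\to0$.* As $\Delta_r\to0$, (A2) gives $S_r\to\infty$ and $\eta_r\to0$. Any subsequence has a further subsequence along which $\hat u_r$ tends to some $v$. Then $J(v)\le\gamma$. For each $\rho\in(0,1)$, we eventually have $\pi(\hat u_r)\ge(1-\rho)\pi(v)$ along this subsequence. So (A3) with $\epsilon=0$ proves the claim.

By (A2), it follows that $S_r/r\to\infty$. Fix $r_0\ge1$ such that

$$\Delta_r\le1,\qquad \Delta_{r+1}\le\Delta_r/2,\qquad \eta_r\le e^{-r}\qquad(r\ge r_0).$$

*Step 2: many blocks decrease $\Delta$ slowly.* Let $j,N\ge1$ be integers such that

$$T_m\le jm\qquad(1\le m\le N). \tag{A4}$$

We shall bound $N$ in terms of $j$. Put

$$\lambda=\lceil4\nu K^2\rceil j,\qquad \rho=e^{-2\lambda}/6,\qquad r_1=\max\{r_0,\lceil\ln(C_1/\rho)\rceil\},$$

$$D=\lceil8\lambda r_1/\rho\rceil,\qquad L=L_s(D),\qquad R=\lfloor N/K\rfloor-1.$$

For $1\le r\le R$ we have $S_r\le2jKr$, and so $\Delta_r\ge e^{-\lambda r}$.

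Call an index $r\ge r_1$ *slow* if $\Delta_{r+1}>e^{-2\lambda}\Delta_r$. For $r_1\le r\le R$, at most $r/2$ indices in $[r_1,r)$ are not slow, because $\Delta_{r_1}\le1$ and $\Delta_r\ge e^{-\lambda r}$. So at least $r/2-r_1$ of them are slow.

Suppose that $R\ge2r_1+4L+2$. Then, for $0\le q\le L$, the $(2q+1)$th slow index $r(q)$ exists and satisfies

$$r(q)<2r_1+4q+2\le4r_1(q+1).$$

These indices are less than $R$, and any two differ by at least $2$.

*Step 3: the slow blocks would give a bad sequence that is too long.* With the convention $\ln(1/0)=\infty$, define $x_q\in\mathbb N^s$ by

$$x_{q,i}=\Big\lfloor\rho^{-1}\min\Big\{\ln\frac1{\pi_i(\hat u_{r(q)})},\ 2\lambda r(q)\Big\}\Big\rfloor,\qquad 0\le q\le L.$$

Then $\|x_q\|_\infty\le D(q+1)$. There are $L+1$ vectors, so $x_q\le x_{q'}$ for some $q<q'$. Write $r=r(q)$ and $r'=r(q')$. For every $i$,

$$\min\{\ln(1/\pi_i(\hat u_r)),\,2\lambda r\}\le\ln(1/\pi_i(\hat u_{r'}))+\rho,$$

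and hence

$$\pi_i(\hat u_r)\ge(1-\rho)\pi_i(\hat u_{r'})-e^{-2\lambda r}.$$

Apply (A3) with $v=\hat u_{r'}$ and $\epsilon=e^{-2\lambda r}$. Its terms satisfy

$$\eta_r\le\rho,\qquad (J(v)-\gamma)^+\le\Delta_{r'}\le\tfrac12\Delta_{r+1},\qquad C_1\epsilon\le C_1e^{-\lambda r}\Delta_r\le\rho\Delta_r.$$

Thus $\Delta_{r+1}\le6\rho\Delta_r=e^{-2\lambda}\Delta_r$, although $r$ is slow. This contradiction shows that $R<2r_1+4L+2$. Therefore

$$N\le K\,[2r_1+4L_s(D)+4].$$

*Step 4: conclusion.* We have $r_1\le Cj$ and $D\le2^{Cj}$, with $C$ independent of $j$ and $N$. Also $F_{s+1}(x)\ge F_2(x)\ge\max\{2x,2^x\}$. By Lemma A1, there is therefore an integer $p'\ge1$ such that (A4) implies $N\le F_{s+1}^{\,p'}(j)$. For $j>p'$,

$$F_{s+1}^{\,p'}(j)\le F_{s+1}^{\,j}(j-1)=F_{s+2}(j-1).$$

If $N$ is large and $j=\alpha_{s+2}(N)$, then $j>p'$ and $N>F_{s+2}(j-1)$. So (A4) fails for this $j$, which is the assertion. □

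*Proof of Corollary 3.1* Convergence follows from Theorem 3.1 and (2.3). Put $D_n=\operatorname{sp}(c_n-c^*)$ and $A(u)=H(c^*,u)-J^*\mathbf 1\ge0$. Solving (2.2) and using Lemma 4.1(i) gives

$$D_{n+1}\le C_0e^{-\beta T_n}D_n+C\|A(u_n)\|_\infty.$$

The set $U^*=\{v\mid A(v)=0\}$ is nonempty and compact. For $v\in U^*$, the inequality $H(c_n,u_n)\le H(c_n,v)$ gives

$$0\le A(u_n)\le[P(v)-P(u_n)](c_n-c^*).$$

By Lemma 3.1, $D_n\to0$, so every limit point of $u_n$ lies in $U^*$. Hence $\min_{v\in U^*}\|P(v)-P(u_n)\|\to0$. The same display then gives $\|A(u_n)\|_\infty\le o(1)D_n$. Together with $T_n\to\infty$, this proves the result. □

*Proof of Theorem 3.4* Let $i_0$ belong to every ergodic class. No set omitting $i_0$ is closable. Apply (A1) $s$ times, starting with the indicator vector of $i_0$. This gives $\Phi_{ii_0}(t+s\sigma,t)\ge\omega^s$ for all $i$ and $t$.

Let $M(t)=\max_iy_i(t)$. It is nonincreasing and at least $J^*$. By (4.1),

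$$M(t)-M(t+s\sigma)\ge\omega^s\,[M(t)-y_{i_0}(t)].$$

Hence $\int_0^\infty(M-y_{i_0})\,dt<\infty$. The integrals $\int_0^t(y_{i_0}-y_i)$ are bounded because $\operatorname{sp}(c(t))$ is bounded. So $\int_0^\infty(M-y_i)\,dt<\infty$ for every $i$. Finally, (4.2) gives

$$\sum_i\int_{t_n}^{t_n+T_*}(M-y_i)\,dt\ge\mu B(c_n)-T_*(M_n-M_{n+1}).$$

Summing over $n$ completes the proof. □

## References

[1] P. Varaiya, "Optimal and suboptimal stationary controls for Markov chains," Memorandum UCB/ERL 77/17, University of California, Berkeley, 1977.

[2] D. J. White, "Dynamic programming, Markov chains, and the method of successive approximations," J. Math. Anal. Appl. 6, 373–376, 1963.

[3] J. Popyack, R. Brown and C. White, "Discrete versions of an algorithm due to Varaiya," IEEE Trans. Automatic Control 24, 503–504, 1979.

[4] M. Akian, S. Gaubert, U. Naepels and B. Terver, "Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration," arXiv:2305.02458, 2023.

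[5] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," arXiv:2504.09913, 2025.

[6] M. L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming, New York: Wiley, 1994.

[7] J. van der Wal, "The method of value oriented successive approximations for the average reward Markov decision process," OR Spektrum 1, 233–242, 1980.

[8] Y. Murthy, M. Moharrami and R. Srikant, "On the convergence of modified policy iteration in risk sensitive exponential cost Markov decision processes," arXiv:2302.03811, 2023.

[9] A. Hordijk and M. L. Puterman, "On the convergence of policy iteration in finite state undiscounted Markov decision processes: the unichain case," Math. Oper. Res. 12, 163–176, 1987.

[10] R. Dekker, "Counter examples for compact action Markov decision chains with average reward criteria," Stochastic Models 3, 357–368, 1987.

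[11] A. Y. Golubin, "A note on the convergence of policy iteration in Markov decision processes with compact action spaces," Math. Oper. Res. 28, 194–200, 2003.

[12] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's Lemma," Proc. 26th IEEE Symposium on Logic in Computer Science, 269–278, 2011. Numbering follows arXiv:1007.2989.

[13] K. McAloon, "Petri nets and large finite sets," Theoretical Computer Science 32, 173–183, 1984.
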